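# A compactness proof of linear convergence for a limited memory BFGS-type method on uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao, Wei, and Wang proved that their limited memory BFGS-type method with weak Wolfe–Powell line search converges R-linearly on twice continuously differentiable, uniformly convex functions on $\mathbf R^n$. A short, self-contained proof of this theorem is given here. The BFGS update is continuous, is unchanged when a correction pair is rescaled, and preserves positive definiteness. Because the memory is bounded, these three facts confine all the Hessian approximations to one compact set of positive definite matrices. No trace, determinant, inverse update formula, or recursive matrix estimate is needed.

*Keywords:* Unconstrained optimization; Limited memory BFGS method; R-linear convergence; Compactness

## 1. Introduction

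We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ has a continuous gradient $g$. At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$.

The limited memory BFGS (L-BFGS) method (see [1,2]) rebuilds its Hessian approximation at every iteration from a basic matrix and the last $m$ correction pairs. Wei, Li, and Qi (see [3]) modified the BFGS correction pairs so that they also carry function values. Xiao, Wei, and Wang (see [4]) combined the two ideas. Their main result, [4, Theorem 4.1], is the R-linear convergence of the resulting method for twice continuously differentiable, uniformly convex $f$.

The central step in such a theorem is to keep the search direction uniformly away from orthogonality to the gradient. We know of two earlier ways to do this. The first bounds the trace of the Hessian approximation from above and its determinant from below. It goes back to Powell's analysis of BFGS (see [5], and [6] for a streamlined form). Liu and Nocedal [2] applied it to L-BFGS, and it is followed in [4] and in later work (e.g. [7,8]).

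The second way, which is the simplest earlier one known to us, bounds the norms of the approximation and of its inverse separately, through the direct and the inverse update formulas. For such bounds we refer to Gower, Goldfarb, and Richtárik [9, Lemma 1] and to Mannel, Aggrawal, and Modersitzki [10, Lemma 4.1]; see also [11].

The contribution of this paper is to show that all of these matrix estimates can be omitted. After normalization, the correction pairs lie in a fixed compact set. The matrices reachable in at most $m$ updates therefore form a compact set as well, and on a compact set positive definiteness is automatically uniform. We have not found this argument in the L-BFGS literature, although it is elementary enough to have been noticed before.

The other ingredients are known. The preservation of positive definiteness is classical, and the use of Taylor's formula for the modified pairs is taken from [4]. The last step combines the line search estimate of Wolfe and Zoutendijk (see [12, Section 3.2]) with Polyak's gradient inequality (see [13]). We include the proofs of all of them.

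Section 2 records three properties of the update, and Section 3 states the algorithm. The theorem is proved in Section 4. Section 5, on which the proof does not depend, compares it with the earlier arguments. The Euclidean norm is denoted by $\|\cdot\|$, and the set of symmetric positive definite $n\times n$ matrices by $\mathcal S$.

## 2. Modified BFGS update

For $B\in\mathcal S$ and vectors $s,y$ with $s^{\mathrm T}y>0$, the BFGS update is

$$U(B,s,y)=B-\frac{Bss^{\mathrm T}B}{s^{\mathrm T}Bs}+\frac{yy^{\mathrm T}}{s^{\mathrm T}y}. \tag{2.1}$$

On this domain it has the following properties.

- **(P1)** $U$ is continuous.
- **(P2)** $U(B,ts,ty)=U(B,s,y)$ for every $t>0$.
- **(P3)** $U(B,s,y)\in\mathcal S$.

The first two, and the symmetry of $U(B,s,y)$, are visible in (2.1). For (P3), take $z\in\mathbf R^n$ and put $\tau=s^{\mathrm T}Bz/s^{\mathrm T}Bs$. Then

$$z^{\mathrm T}U(B,s,y)z=(z-\tau s)^{\mathrm T}B(z-\tau s)+\frac{(y^{\mathrm T}z)^2}{s^{\mathrm T}y}\ge 0 .$$

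Equality forces $z=\tau s$ and $0=y^{\mathrm T}z=\tau\, s^{\mathrm T}y$, hence $z=0$. Nothing else about (2.1) is used in the proof of the theorem.

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The update of Wei, Li, and Qi [3] applies $U$ to the pair $(s_k,y_k^*)$, where

$$y_k^*=y_k+\lambda_ks_k,\qquad \lambda_k=\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^{\mathrm T}s_k}{\|s_k\|^2}. \tag{2.2}$$

In terms of the Taylor remainder $R(z,x)=f(z)-f(x)-g(x)^{\mathrm T}(z-x)$, direct substitution gives

$$s_k^{\mathrm T}y_k^*=2R(x_k,x_{k+1}),\qquad \lambda_k\|s_k\|^2=R(x_k,x_{k+1})-R(x_{k+1},x_k). \tag{2.3}$$

## 3. Limited memory BFGS-type method

We state the method in the form for which the theorem of [4] is formulated, namely [4, Algorithm 4.1].

**Algorithm 3.1** (*Xiao, Wei, and Wang*).

**Step 0.** Fix $x_0\in\mathbf R^n$, $B_0\in\mathcal S$, an integer $m\ge1$, and constants $0<\delta<\frac12$, $\delta<\sigma<1$. Put $k=0$.

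**Step 1.** Terminate if $g_k=0$.

**Step 2.** Solve $B_kd_k=-g_k$.

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ is chosen so that the weak Wolfe–Powell conditions

$$f_{k+1}\le f_k+\delta g_k^{\mathrm T}s_k, \tag{3.1}$$

$$g_{k+1}^{\mathrm T}s_k\ge\sigma g_k^{\mathrm T}s_k \tag{3.2}$$

hold. The unit steplength is used whenever it is acceptable.

**Step 4.** Starting from $B=B_0$, replace $B$ by $U(B,s_l,y_l^*)$ successively for $l=\max\{0,k-m+1\},\dots,k$. Call the result $B_{k+1}$.

**Step 5.** Increase $k$ by one and return to Step 1.

Recall that for $0<\delta<\sigma<1$ a steplength satisfying (3.1) and (3.2) exists whenever $f$ is continuously differentiable and bounded below and $g_k^{\mathrm T}d_k<0$ (see [12, Lemma 3.1]). This fact serves only to show that Step 3 can be carried out.

## 4. Convergence analysis

We work under the hypotheses of [4].

**Assumption 4.1.** The set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

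**Assumption 4.2.** On $\Omega$, $f$ has a continuous Hessian $G$.

**Assumption 4.3.** $f$ is uniformly convex on $\Omega$. That is, $\Omega$ is convex and, for some constants $0<M_1\le M_2$,

$$M_1\|z\|^2\le z^{\mathrm T}G(x)z\le M_2\|z\|^2\qquad(x\in\Omega,\ z\in\mathbf R^n).$$

The convexity of $\Omega$ is automatic for convex $f$. It is implicit in [4], where $f$ is called uniformly convex and the Hessian bounds are applied between consecutive iterates (see also Remark 5.3).

By Taylor's formula and the mean value inequality, all $x,z\in\Omega$ satisfy

$$\frac{M_1}{2}\|z-x\|^2\le R(z,x)\le\frac{M_2}{2}\|z-x\|^2,\qquad \|g(z)-g(x)\|\le M_2\|z-x\|. \tag{4.1}$$

Since $\Omega$ is compact, $f$ has a global minimizer $x^*\in\Omega$, and $g(x^*)=0$. With $f^*=f(x^*)$, the lower bounds on $R(x,x^*)$ and $R(x^*,x)$ give, for $x\in\Omega$,

$$\frac{M_1}{2}\|x-x^*\|^2\le f(x)-f^*\le g(x)^{\mathrm T}(x-x^*)-\frac{M_1}{2}\|x-x^*\|^2\le\frac{\|g(x)\|^2}{2M_1}. \tag{4.2}$$

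In particular, $x^*$ is the only stationary point in $\Omega$.

**Theorem 4.1** ([4, Theorem 4.1]). *Let Assumptions 4.1–4.3 hold, and let $B_0\in\mathcal S$ be arbitrary. Then Algorithm 3.1 is well defined, and there is $\gamma\in(0,1)$ such that every iterate satisfies*

$$f_k-f^*\le\gamma^k(f_0-f^*),\qquad \|x_k-x^*\|\le\gamma^{k/2}\sqrt{2(f_0-f^*)/M_1}. \tag{4.3}$$

*Thus the algorithm either stops at $x^*$ or converges to $x^*$ R-linearly.*

**Proof.** *A compact set of matrices.* The set

$$P=\{(s,y)\mid \|s\|=1,\ \ s^{\mathrm T}y\ge M_1,\ \ \|y\|\le2M_2\}$$

is compact. Define

$$K_0=\{B_0\},\qquad K_{j+1}=K_j\cup U(K_j\times P).$$

Continuous images of compact sets are compact, so by (P1) and (P3) each $K_j$ is a compact subset of $\mathcal S$. The positive continuous function $z^{\mathrm T}Bz/\|Bz\|$ therefore attains a minimum $\xi\in(0,1]$ over $B\in K_m$, $\|z\|=1$. Hence

$$z^{\mathrm T}Bz\ge\xi\|z\|\,\|Bz\|\qquad(B\in K_m,\ z\in\mathbf R^n). \tag{4.4}$$

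*The algorithm stays in this set.* We show by induction that $x_k\in\Omega$ and $B_k\in K_m$, which is clear for $k=0$. Suppose this holds up to index $k$ and that $g_k\neq0$. Then $d_k$ is a descent direction, so Step 3 yields $s_k\ne0$, and $x_{k+1}\in\Omega$ by (3.1). For every $l\le k$, (2.3) and (4.1) give

$$s_l^{\mathrm T}y_l^*\ge M_1\|s_l\|^2,\qquad|\lambda_l|\le M_2,\qquad\|y_l^*\|\le\|y_l\|+|\lambda_l|\,\|s_l\|\le2M_2\|s_l\|.$$

Thus $(s_l,y_l^*)/\|s_l\|\in P$. By (P2), $B_{k+1}$ arises from $B_0$ by at most $m$ updates with pairs in $P$, so $B_{k+1}\in K_m$.

*The rate.* Taking $B=B_k$ and $z=d_k$ in (4.4), and multiplying by $\alpha_k$, we get $-g_k^{\mathrm T}s_k\ge\xi\|g_k\|\|s_k\|$. By (3.2) and (4.1),

$$(1-\sigma)\xi\|g_k\|\|s_k\|\le-(1-\sigma)g_k^{\mathrm T}s_k\le y_k^{\mathrm T}s_k\le M_2\|s_k\|^2 .$$

Using (3.1), this lower bound on $\|s_k\|$, and (4.2) in turn, we obtain

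$$f_k-f_{k+1}\ge\delta\xi\|g_k\|\|s_k\|\ge\frac{\delta(1-\sigma)\xi^2}{M_2}\|g_k\|^2\ge c\,(f_k-f^*),$$

where $c=2\delta(1-\sigma)\xi^2M_1/M_2\in(0,1)$. So $f_{k+1}-f^*\le\gamma(f_k-f^*)$ with $\gamma=1-c$. This proves the first inequality in (4.3), and the second follows from (4.2). $\square$

## 5. Comparison with earlier proofs

All three approaches use (P3), bounds on the correction pairs, and the line search estimate. They differ in how the angle bound is obtained from the first two of these, as Table 1 shows.

Table 1. What is needed for the angle bound, beyond (P3) and the bounds on the pairs

| Proof | Algebraic identity | Remaining work |
|---|---|---|
| Trace and determinant [2,4] | Determinant of the rank-two update | Recursive upper bound on the trace; recursive lower bound on the determinant; conversion to eigenvalue bounds |
| Two norm bounds [9,10] | Inverse of the rank-two update | Recursive bound on the norm of $B_k$; a different recursive bound on the norm of $B_k^{-1}$ |
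| Section 4 | Cancellation of $t^2$ in (P2) | A continuous image of a compact set is compact |

The norm bounds do give more than Theorem 4.1 asks for: they are in closed form, and those of [10] hold in Hilbert space. Our $\xi$ is defined as a minimum, and our proof is for $\mathbf R^n$. The theorem of [4] is also stated in $\mathbf R^n$ and asserts only the existence of $\gamma$, so no part of it is lost.

**Remark 5.1** (*Uniformity*). The constant $\gamma$ depends only on $B_0,m,M_1,M_2,\delta,\sigma$. The basic matrix may also change from one iteration to the next, provided its eigenvalues stay in a fixed interval $[a,b]\subset(0,\infty)$. It suffices to let $K_0$ be the compact set of all such symmetric matrices.

For $B_0=I$, the choice made in the experiments of [4], $\gamma$ can be taken independent of $n$. Indeed, an instance of (4.4) involves $z$ and at most $m$ pairs. Their span is invariant under all the intermediate matrices, and on it the updates act as BFGS updates starting from the identity. So only the dimensions $1,\dots,2m+1$ need be considered.

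**Remark 5.2** (*Other updates*). With $V=I-ys^{\mathrm T}/s^{\mathrm T}y$, the map

$$(H,s,y)\mapsto V^{\mathrm T}HV+\frac{ss^{\mathrm T}}{s^{\mathrm T}y}$$

also satisfies (P1)–(P3). For (P3), if its quadratic form vanishes at $z$, then $s^{\mathrm T}z=0$ and $z=Vz=0$. The proof therefore applies directly to the inverse form $d_k=-H_kg_k$ of the method [4, Algorithm 3.1], on taking $B=H_k$ and $z=g_k$ in (4.4).

Exchanging $s$ and $y$ in this map gives the DFP update of $B$, so Theorem 4.1 also holds with DFP in Step 4. In each case one may take $\lambda_k=0$ instead of (2.2), because $s_k^{\mathrm T}y_k=R(x_k,x_{k+1})+R(x_{k+1},x_k)\ge M_1\|s_k\|^2$. In contrast, a recent preprint [14, Theorem 1] shows that the classical DFP method, whose memory is unlimited, can fail to converge on a uniformly convex $C^2$ function under the Wolfe conditions. Bounded memory is thus what makes (P1)–(P3) sufficient.

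**Remark 5.3** (*Convexity of $\Omega$*). Hessian bounds on a nonconvex level set do not even ensure that the algorithm is defined. Let $n=1$, $x_0=0$, $B_0=\delta=\frac14$, and $\sigma=\frac34$. Choose a $C^2$ function that equals $\frac12x^2-x$ for $x\le2$, is positive on $(2,3)$, and equals $2(x-4)^2-\frac12x$ for $x\ge3$. Then $\Omega$ is bounded and $1\le f''\le4$ on $\Omega$. The unit step is accepted and gives $x_1=4$, $f_1=-2$, and $g_1=-\frac12$. By (2.3), $s_0y_0^*=0$, so $B_1$ does not exist. The uniform convexity assumed in [4] must therefore be read as including the convexity of $\Omega$.
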